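\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\AA{\mathcal{A}}
\def\EE{\mathcal{E}}
\def\FF{\mathcal{F}}
\def\GG{\mathcal{G}}
\def\SS{\mathcal{S}}
\def\eps{\varepsilon}
\def\Err{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Sharp Minimax Regret for\\ Conservative Contextual Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conservative bandit algorithm must, with probability $1-\delta$, keep its cumulative mean reward above a fraction $1-\alpha$ of that of a baseline policy at all times. We determine what this requirement costs in contextual linear bandits, including the leading constant. Let $d$ be the dimension, $\sigma$ the noise level, $T$ the horizon, and $\eps$ the product of $\alpha$ and the smallest baseline reward. Put $\ell=\log\min\{T,\eps^2T^2\}$ and $L=\log(\ell/\delta)$. As $\ell\to\infty$ with $\log(dL)=o(\ell)$, we give a safe algorithm with regret at most
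\[
(1+o(1))\min_{0<\gamma<\eps}\Big\{\gamma T+\frac{\sigma^2d^2\ell}{4\gamma}+\frac{\sigma^2L\ell}{8(\eps-\gamma)}\Big\}.
\]
We prove a matching lower bound when $d\to\infty$ or $\eps^2T=o(L^2\ell)$. The last term is the cost of certifying safety. It is free of the dimension, and it contains an iterated logarithm that no algorithm can avoid. For $T=O(\eps^{-2})$, the same constant is attained when the baseline reward is unknown.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An organization that replaces a working policy by a learning algorithm usually limits how much it is prepared to lose along the way. Conservative bandits model such a limit. At every round, the learner's cumulative mean reward must be at least $1-\alpha$ times that of a baseline policy. If the baseline earns at least $r_l$ per round, the learner has an allowance of $\eps=\alpha r_l$ per round. This allowance has two uses. It pays for exploratory actions that turn out badly. Since mean rewards are never observed, it also pays for a margin large enough to make the constraint hold with probability $1-\delta$.

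Wu et al.~\cite{Wu} introduced the problem for multi-armed bandits. Kazerouni et al.~\cite{Kaz} formulated it for contextual linear bandits and proposed the conservative linear UCB algorithm (CLUCB). If the gap between the optimal and baseline rewards always lies in $[\Delta_l,\Delta_h]$, their analysis gives regret
\begin{equation}
\label{eq:old}
O\Big(d\sqrt T\log\frac T\delta+\frac{d^2\Delta_h}{\eps(\eps+\Delta_l)}\log^2\frac{d}{\delta(\eps+\Delta_l)}\Big).
\end{equation}
With unrestricted gaps, the second term is $d^2\eps^{-2}\log^2(d/(\delta\eps))$. Garcelon et al.~\cite{Gar} certified safety from the observed rewards by a martingale inequality, and obtained a bound of the same order. For a baseline with a fixed gap $\Delta$, Yang et al.~\cite{Yang} gave upper and lower bounds of order $d\sqrt T+d^2\Delta/(\eps(\eps+\Delta))$ that match up to logarithms. Deb et al.~\cite{Deb} treated nonlinear rewards by inverse gap weighting, again with the factor $1/(\eps(\eps+\Delta_l))$. Du et al.~\cite{Du} studied a constraint on realized rewards, and Cheng~\cite{Cheng} recently gave tighter safety certificates for an uncertain baseline. The lower bounds of \cite{Wu,Yang} contain no logarithms and do not grow as $\delta$ decreases. Without the constraint, the minimax regret is known to be of order $d\sqrt{T\log T}$, up to iterated logarithms~\cite{Li19,Li21}.

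In this paper, we find the minimax regret up to a factor $1+o(1)$. With $\ell=\log\min\{T,\eps^2T^2\}$ and $L=\log(\ell/\delta)$, it is
\begin{equation}
\label{eq:Psi}
\Psi=\min_{0<\gamma<\eps}\Big\{\gamma T+\frac{\sigma^2d^2\ell}{4\gamma}+\frac{\sigma^2L\ell}{8(\eps-\gamma)}\Big\},
\end{equation}
under the conditions of Theorem~\ref{thm:main}. The minimization divides the allowance into a part $\gamma$ for exploration and a part $\eps-\gamma$ for certification. For $T=O(\eps^{-2})$, the value $\Psi$ is asymptotic to
\begin{equation}
\label{eq:Pi}
\Pi=\frac{\sigma^2\ell}{4\eps}\Big(d+\sqrt{L/2}\Big)^2 .
\end{equation}
For example, fix $d\ge3$ and $\delta$, and let $\eps\to0$ with $T=\lceil\eps^{-2}\rceil$. Then the minimax regret is
\[
(1+o(1))\,\frac{\sigma^2}{4\eps}\,\log\frac1\eps\,\log\log\frac1\eps .
\]
Here certification costs more than exploration, and the dimension is absent from the leading term. In particular, no bound of order $d\sqrt T\log T+d^2\eps^{-1}\log(1/\eps)$ can hold, even for a fixed confidence level.

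We set up the problem in Section~\ref{sec:form}. In Section~\ref{sec:alg}, we give an algorithm that penalizes uncertain actions in inverse proportion to its certified reserve, and we prove a finite-time regret bound. A version that needs neither $T$ nor $r_l$ keeps the form of \eqref{eq:old}, with a horizon-independent second term that is nearly linear in $1/\eps$ for arbitrary gaps. In Section~\ref{sec:lower}, we prove the matching lower bound. Its main step shows that a safe learner must hold a margin of about $\sqrt{2L}$ standard deviations at almost every scale of the sample size. In Section~\ref{sec:unknown}, we treat an unknown baseline reward.

\section{Problem Formulation}
\label{sec:form}

We use the model of \cite{Kaz}, without its bounds on the baseline gap.

\subsection{Linear Bandit}

At round $t$, the learner sees a set $\AA_t$ of actions whose features $\phi^t_a$ form a compact subset of $\R^d$. It chooses $a_t\in\AA_t$, possibly at random, and observes $y_t=r^t_{a_t}+\eta_t$, where $r^t_a=\ip{\theta^*}{\phi^t_a}$. As in \cite{APS}, on which the analysis of CLUCB rests, the action sets may depend on the past. Let $\FF_t$ contain everything determined before $a_t$ is drawn, and write $\E_t=\E[\,\cdot\mid\FF_t]$.

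\begin{assumption}
\label{as:noise}
For some $\sigma>0$, we have $\E[e^{s\eta_t}\mid\FF_t,a_t]\le e^{s^2\sigma^2/2}$ for all $t$ and $s\in\R$.
\end{assumption}

\noindent Conditionally on $\FF_t$ and $a_t$, this gives $\E\eta_t=0$, $\E\eta_t^2\le\sigma^2$ and $\E e^{\eta_t^2/(4\sigma^2)}\le\sqrt2$.

\begin{assumption}
\label{as:bound}
We have $\|\theta^*\|\le B$, $\|\phi^t_a\|\le D$ and $r^t_a\in[0,1]$ for all $t$ and $a\in\AA_t$.
\end{assumption}

\noindent The regret is $R_T=\sum_{t\le T}(\max_{a\in\AA_t}r^t_a-r^t_{a_t})$. The learner knows $\sigma,B,D$. We write $C$ for positive constants that depend only on these three numbers, and $C_\xi$ for constants that may also depend on a parameter $\xi$. Their values may change from line to line.

\subsection{Conservative Linear Bandit}

Each $\AA_t$ contains a baseline action $b_t$. Until Section~\ref{sec:unknown}, its mean $r^t_{b_t}$ is revealed with $\AA_t$.

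\begin{assumption}
\label{as:base}
We have $r^t_{b_t}\ge r_l>0$ for all $t$.
\end{assumption}

\begin{definition}[Safety]
Let $\alpha\in(0,1)$ and $\delta\in(0,1/4]$. An algorithm is $\delta$-safe if, on every instance satisfying Assumptions~\ref{as:noise}--\ref{as:base}, with probability at least $1-\delta$,
\begin{equation}
\label{eq:con}
\sum_{i\le t}r^i_{a_i}\ge(1-\alpha)\sum_{i\le t}r^i_{b_i}\qquad\text{for all }t\le T.
\end{equation}
\end{definition}

\noindent With $\eps=\alpha r_l$, the constraint at round $t$ follows from
\begin{equation}
\label{eq:add}
\eps t+\sum_{i\le t}\big(r^i_{a_i}-r^i_{b_i}\big)\ge0 .
\end{equation}
The two are equivalent if the baseline always earns $r_l$.

In asymptotic statements, $\sigma,B,D,r_l$ are fixed, and $(\alpha,T,d,\delta)$ runs through any sequence along which
\begin{equation}
\label{eq:regime}
\ell=\log\min\{T,\eps^2T^2\}\to\infty\qquad\text{and}\qquad\log(dL)=o(\ell),\quad\text{where }L=\log(\ell/\delta).
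\end{equation}
The first condition says that the total allowance $\eps T$ diverges, and it implies $L\to\infty$. The second allows $d$ and $\log(1/\delta)$ to be fixed or to grow subpolynomially. We will need a second expression for $\Psi$.

\begin{lemma}
\label{lem:dual}
There is $p\in(0,1)$ such that
\[
\Psi=\sigma d\sqrt{(1-p)T\ell}+\frac{\sigma^2\ell}{4\eps}\Big(d\sqrt p+\sqrt{L/2}\Big)^2 .
\]
Moreover, $\max\{\sigma d\sqrt{T\ell},\Pi\}\le\Psi\le\sigma d\sqrt{T\ell}+\Pi$.
\end{lemma}

\begin{proof}
Let $A=\sigma^2d^2\ell/4$ and $A'=\sigma^2L\ell/8$. The minimizer in \eqref{eq:Psi} satisfies $A/\gamma^2=T+A'/(\eps-\gamma)^2$. Put $p=1-\gamma^2T/A$, so that $\sqrt{pA}=\gamma\sqrt{A'}/(\eps-\gamma)$. Then
\[
\Psi=2\gamma T+\frac{A'\eps}{(\eps-\gamma)^2}=2\sqrt{(1-p)AT}+\frac{(\sqrt{pA}+\sqrt{A'})^2}{\eps}.
\]
This gives the identity and the upper bound. The lower bounds follow from $\gamma T+A/\gamma\ge2\sqrt{AT}$ and $A/\gamma+A'/(\eps-\gamma)\ge(\sqrt A+\sqrt{A'})^2/\eps$.
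\end{proof}

\section{A Conservative Algorithm with a Reserve Penalty}
\label{sec:alg}

CLUCB returns to the baseline whenever its safety test fails, however poor the baseline is in that round. Algorithm~\ref{alg} slows down gradually instead. It maintains a \emph{reserve} $X_t$, which is a lower confidence bound on the left side of \eqref{eq:add}, and it subtracts a penalty proportional to $1/X_t$ from the estimated reward of each uncertain action.

Several components are borrowed. Certifying safety from observed rewards is due to \cite{Gar}, and falling back on the best lower confidence bound was suggested in \cite{Wu}. The estimator is an online Newton step~\cite{HAK}, updated only on uncertain actions as in \cite{ZHFG}. Our analysis of the reserve is a drift argument in the spirit of \cite{Neely}. Actions are drawn by the log-determinant barrier rule of Foster et al.~\cite{FGMZ}, which extends inverse gap weighting~\cite{AL,FR}. We use that rule in the following form, proved in Appendix~\ref{app:tech}.

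\begin{lemma}
\label{lem:design}
Let $\mathcal K$ be a finite set, and let $f:\mathcal K\to\R$, $x:\mathcal K\to\R^d$ and $\gamma>0$. There is a distribution $P$ on $\mathcal K$ such that, for all $a\in\mathcal K$ and $v\in\R^d$,
\[
f(a)-\ip v{x(a)}-\E_{a'\sim P}\big[f(a')-\ip v{x(a')}\big]\le\gamma+\frac d{4\gamma}\,\E_{a'\sim P}\ip v{x(a')}^2 .
\]
\end{lemma}

The inputs are $\delta$, an allowance $\eps\in(0,1]$, an exploration rate $\gamma\in(0,\eps)$, a resolution $\rho\in(0,1/2]$, and a tolerance $\xi\in(0,1/6]$. Define
\[
\lambda=D^2/\xi,\qquad\beta(n)^2=\lambda B^2+\sigma^2d\log(1+n)+2\sigma^2\log\frac2{\delta\rho}.
\]
Let $N$ be the least positive integer with $N\rho^2\ge2d\log(1+N)\beta(N)^2$, and put $\beta=\beta(N)$. The safety margin $\psi$ and its increments are given by
\begin{gather*}
J=1+\Big\lfloor\frac{\log N}{\log(1+\xi)}\Big\rfloor,\qquad z^2=2(1+\xi)\log\frac{2J}\delta,\\
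\psi(n)=\sigma z\sqrt{n+z^2},\qquad\pi_n=\psi(n)-\psi(n-1).
\end{gather*}
The penalty is $\tau(X)=\kappa/\max\{X,\kappa\}$, where $\kappa=\xi^{-2}$. If $\AA_t$ is infinite, we first replace $\AA_t\setminus\{b_t\}$ by a finite subset whose features form a $(\rho/B)$-net of its features. This lowers the best reward by at most $\rho$.

\begin{algorithm}[t]
\caption{Log-determinant sampling with a reserve penalty}
\label{alg}
Start with $\widehat\theta_1=0$, $V_1=\lambda I$, $n_0=0$ and $X_1=-\psi(0)$. At round $t$:
\begin{enumerate}
\item Put $\tau_t=\tau(X_t)$ and $U_t=\{a\in\AA_t\setminus\{b_t\}:\beta\|\phi^t_a\|_{V_t^{-1}}>\rho\}$.
\item Put $f_t(b_t)=r^t_{b_t}$. For $a\ne b_t$, put $f_t(a)=\ip{\widehat\theta_t}{\phi^t_a}-\tau_t$ if $a\in U_t$, and $f_t(a)=\ip{\widehat\theta_t}{\phi^t_a}-\rho$ otherwise.
\item Let the \emph{fallback} $o_t$ maximize $f_t$ over $\AA_t\setminus U_t$, and put $c_t=f_t(o_t)$. Put $x_t(o_t)=0$, and $x_t(a)=\phi^t_a$ for $a\in U_t$.
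\item If $X_t<\kappa$, play $a_t=o_t$. Otherwise, draw $a_t$ from the distribution of Lemma~\ref{lem:design} for $(U_t\cup\{o_t\},f_t,x_t,\gamma)$.
\item Put $\chi_t=\1\{a_t\in U_t\}$, $n_t=n_{t-1}+\chi_t$ and $x_t=x_t(a_t)$. Update
\begin{gather*}
X_{t+1}=X_t+\eps+\chi_t\big(y_t-c_t-\pi_{n_{t-1}+1}\big),\qquad V_{t+1}=V_t+x_tx_t^\top,\\
\widehat\theta_{t+1}=\arg\min_{\|\theta\|\le B}\big\|\theta-\widehat\theta_t-V_{t+1}^{-1}x_t\big(y_t-\ip{\widehat\theta_t}{x_t}\big)\big\|_{V_{t+1}} .
\end{gather*}
\end{enumerate}
\end{algorithm}

We call round $t$ a \emph{trial} if $\chi_t=1$. The finite-time counterparts of $\ell$ and $L$ are
\[
\ell_\rho=\log\frac{d^2\log(1/\delta)}{\rho^2}\ge1,\qquad L_\rho=\log\frac{\ell_\rho}\delta\ge1 .
\]
For $n\ge e^{\ell_\rho}$, we have $2d\log(1+n)\beta(n)^2/\rho^2\le C_\xi e^{\ell_\rho}\log^2(1+n)$. Hence $N\le C_\xi\ell_\rho^2e^{\ell_\rho}$, and
\begin{equation}
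\label{eq:sizes}
1+\log(1+N)\le(1+\xi)\ell_\rho+C_\xi,\qquad z^2\le2(1+\xi)L_\rho+C_\xi .
\end{equation}
By concavity, $\pi_n\le\sigma z/(2\sqrt{n-1+z^2})$. Since $z\ge1$, it follows that
\begin{equation}
\label{eq:pis}
\pi_n\le\frac\sigma2,\qquad\sum_{n\le N}\pi_n^2\le\frac{\sigma^2z^2}4(1+\log N)\le(1+\xi)^2\,\frac{\sigma^2L_\rho\ell_\rho}2+C_\xi(L_\rho+\ell_\rho).
\end{equation}

\subsection{Confidence Sets and Safety}

Write $\Lambda_t=\log\det(V_t/\lambda)$. A trial raises $\Lambda_t$ by $\log(1+\|x_t\|^2_{V_t^{-1}})>\rho^2/(2\beta^2)$, because $\|x_t\|^2_{V_t^{-1}}\le\xi\le1$. After $n$ trials, $\Lambda_t\le d\log(1+n)$. By the definition of $N$, an $N$th trial is therefore impossible, and for all $t$,
\begin{equation}
\label{eq:count}
n_t<N,\qquad\Lambda_t\le d\log(1+N).
\end{equation}

Let $e_t(a)=\ip{\widehat\theta_t-\theta^*}{x_t(a)}$, $e_t=e_t(a_t)$, $g_t=\|x_t\|^2_{V_{t+1}^{-1}}$ and $Q_t=\|\widehat\theta_t-\theta^*\|^2_{V_t}$. Then $|e_t|\le2BD$, $g_t\le\xi$ and $-\log(1-g_t)=\Lambda_{t+1}-\Lambda_t$. Projection does not increase the distance to $\theta^*$, so expanding the square gives
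\begin{equation}
\label{eq:Q}
Q_{t+1}-Q_t\le W_t:=-(1-g_t)e_t^2+2(1-g_t)e_t\eta_t+g_t\eta_t^2 .
\end{equation}
Both sides vanish outside trials.

\begin{proposition}
\label{prop:safe}
The event $\EE=\{Q_t\le\beta^2\text{ for all }t\}$ has probability at least $1-\delta\rho/2$. With probability at least $1-\delta$, inequality \eqref{eq:add} holds for all $t$.
\end{proposition}

\begin{proof}
For an independent standard Gaussian $Z$, we have $e^{g_t\eta_t^2/(2\sigma^2)}=\E_Ze^{\sqrt{g_t}Z\eta_t/\sigma}$. Assumption~\ref{as:noise} then gives
\[
\E\big[e^{W_t/(2\sigma^2)}\mid\FF_t,a_t\big]\le e^{-(1-g_t)e_t^2/(2\sigma^2)}\,\E_Z\exp\Big(\tfrac12\big((1-g_t)e_t/\sigma+\sqrt{g_t}Z\big)^2\Big)=(1-g_t)^{-1/2}.
\]
Thus $\exp(\sum_{i\le t}W_i/(2\sigma^2)-\Lambda_{t+1}/2)$ is a supermartingale. Ville's maximal inequality, \eqref{eq:count}, \eqref{eq:Q} and $Q_1\le\lambda B^2$ prove the first claim. On $\EE$,
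\begin{equation}
\label{eq:settled}
f_t(a)\le r^t_a\le f_t(a)+2\rho\qquad\text{for all }a\notin U_t .
\end{equation}

Let $S_t=\sum_{i\le t}\chi_i\eta_i$. For every $s$, the process $\exp(sS_t-s^2\sigma^2n_t/2)$ is a supermartingale. Take $s=z/(\sigma(1+\xi)\sqrt m)$, where $m=(1+\xi)^j$. By Ville's inequality, the probability that $S_t>\sigma z\sqrt m$ at some time with $n_t\in[m,(1+\xi)m)$ is at most $e^{-z^2/(2(1+\xi))}=\delta/(2J)$. A union bound over $0\le j<J$ shows that $S_t\le\psi(n_t)$ for all $t$, with probability at least $1-\delta/2$.

Suppose that this event and $\EE$ both hold, and let $\Xi_t$ be the left side of \eqref{eq:add}. We always have $c_i\ge r^i_{b_i}$, and outside trials $r^i_{a_i}\ge c_i$. Therefore
\[
\Xi_t\ge\eps t+\sum_{i\le t}\chi_i(y_i-c_i)-\psi(n_t)=X_{t+1}.
\]
If $t$ is a trial, then $\Xi_t\ge\Xi_{t-1}-1\ge X_t-1\ge\kappa-1\ge0$. Otherwise, $\Xi_t\ge\Xi_{t-1}$. The claim follows by induction from $\Xi_0=0$.
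\end{proof}

\subsection{Regret Analysis}

We use the following standard inequality three times. If $Y_t$ is $\FF_{t+1}$-measurable and $s,u>0$, then with probability at least $1-e^{-u}$, for all $T$,
\begin{equation}
\label{eq:mart}
\sum_{t\le T}Y_t\le\sum_{t\le T}\Big(\E_tY_t+s\,\E_t\big[Y_t^2e^{s|Y_t|}\big]\Big)+\frac us .
\end{equation}
It follows from $e^y\le1+y+y^2e^{|y|}$ and Ville's inequality. We first separate the regret into the estimation error $\Err_T=\sum_{t\le T}\E_te_t^2$ and the sum of the penalties.

\begin{proposition}
\label{prop:dec}
On $\EE$, outside an event of probability $e^{-u}$, for all $T$,
\[
R_T\le(1+2\xi)\Big[(\gamma+3\rho)T+\frac d{4\gamma}\Err_T+\sum_{t\le T}\tau_t\Big]+\frac u\xi .
\]
\end{proposition}

\begin{proof}
Let $Y_t\in[0,1]$ be the regret of round $t$. If $X_t<\kappa$, then $Y_t\le1=\tau_t$. Otherwise, let $a^*$ be the best action after discretization. Put $a=a^*$ if $a^*\in U_t$, and $a=o_t$ if not. By \eqref{eq:settled},
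\[
r^t_{a^*}\le f_t(a)-e_t(a)+\tau_t+2\rho,\qquad r^t_{a'}\ge f_t(a')-e_t(a')\quad\text{for }a'\in U_t\cup\{o_t\}.
\]
Lemma~\ref{lem:design} with $v=\widehat\theta_t-\theta^*$ gives $\E_tY_t\le\gamma+3\rho+\tau_t+\frac d{4\gamma}\E_te_t^2$. Now apply \eqref{eq:mart} with $s=\xi$.
\end{proof}

\begin{proposition}
\label{prop:err}
With probability at least $1-e^{-u}$, for all $T$,
\[
\Err_T\le(1+C\xi)\sigma^2d\,\ell_\rho+C_\xi(d+u).
\]
\end{proposition}

\begin{proof}
Take $Y_t=W_t-(1+\xi)\sigma^2g_t$. Then
\[
\E_tY_t\le-(1-\xi)\E_te_t^2-\xi\sigma^2\E_tg_t,\qquad|Y_t|\le C(|e_t|+g_t)(1+\eta_t^2).
\]
Since $e_t$ and $g_t$ are bounded, $\E_t[Y_t^2e^{s|Y_t|}]\le C\,\E_t[e_t^2+\sigma^2g_t]$ whenever $s\le1/C$. With $s=\xi/C$, inequality \eqref{eq:mart} gives $\sum_{t\le T}Y_t\le-(1-2\xi)\Err_T+C_\xi u$. On the other hand, $\sum_{t\le T}W_t\ge-\lambda B^2$ by \eqref{eq:Q}, and $\sum_{t\le T}g_t\le\Lambda_{T+1}$. Hence
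\[
(1-2\xi)\Err_T\le\lambda B^2+(1+\xi)\sigma^2d\log(1+N)+C_\xi u,
\]
and \eqref{eq:sizes} completes the proof.
\end{proof}

The next result is the central step of the upper bound. It shows that the sum of the penalties is governed by the squared increments of the safety margin.

\begin{proposition}
\label{prop:pen}
There is $\xi_0\in(0,1/6]$, depending only on $\sigma,B,D$, with the following property. Let $\xi\le\xi_0$ and $\gamma\le(1-\xi)\eps$. With probability at least $1-2e^{-u}$, for all $T$,
\[
\sum_{t\le T}\tau_t\le(1+C\xi)\frac{\sigma^2L_\rho\ell_\rho}{8(\eps-\gamma)}+2\rho T+\frac{C_\xi}\eps\big(\Err_T+\ell_\rho+L_\rho+u\big).
\]
\end{proposition}

\begin{proof}
Put $\zeta=\eps-\gamma\ge\xi\eps$. We use the concave potential $\Phi(X)=\int_0^X\tau$, which equals $X$ for $X\le\kappa$ and $\kappa+\kappa\log(X/\kappa)$ for $X\ge\kappa$. Since $1/\tau$ is $\xi^2$-Lipschitz,
\[
|\tau(X+h)-\tau(X)|\le\xi^2|h|\,\tau(X)\tau(X+h).
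\]
As $\tau\le1$, this implies $\tau(X+h)\le\tau(X)(1+|h|)$. Integrating, we obtain
\begin{align}
|\Phi(X+h)-\Phi(X)|&\le|h|\min\{1,\tau(X)(1+|h|)\},\label{eq:Phi1}\\
\Phi(X+h)-\Phi(X)&\ge\tau(X)h-\xi^2\tau(X)^2h^2(1+|h|).\label{eq:Phi2}
\end{align}

Write $h_t=X_{t+1}-X_t$, $q_t=\E_t\chi_t$ and $\bar\pi_t=\pi_{n_{t-1}+1}$. Outside trials, $h_t=\eps$ and $f_t(a_t)=c_t$. In a trial, $|h_t|\le C+|\eta_t|$ and $r^t_{a_t}=f_t(a_t)+\tau_t-e_t$. Thus
\[
\E_th_t=\eps+\E_t[f_t(a_t)-c_t]+\E_t[\chi_t(\tau_t-e_t-\bar\pi_t)]\ge\zeta+\E_t[\chi_t(\tau_t-e_t-\bar\pi_t)].
\]
The inequality is immediate if $X_t<\kappa$. Otherwise, it is Lemma~\ref{lem:design} with $v=0$ and $a=o_t$. Young's inequality and $1/(1-2\xi)\le1+3\xi$ give
\[
\tau_t(\tau_t-e_t-\bar\pi_t)\ge\xi\tau_t^2-\frac{e_t^2}{4\xi}-\frac{1+3\xi}4\,\bar\pi_t^2 .
\]
Let $Y_t=\Phi(X_t)-\Phi(X_{t+1})-(\frac14+\xi)\chi_t\bar\pi_t^2$. By \eqref{eq:Phi2} and \eqref{eq:Phi1}, respectively,
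\begin{align*}
\E_tY_t&\le-\zeta\tau_t-\xi q_t\Big(\tau_t^2+\frac{\bar\pi_t^2}4\Big)+\frac{\E_te_t^2}{4\xi}+C\xi^2\tau_t^2(q_t+\eps^2),\\
\E_t\big[Y_t^2e^{|Y_t|}\big]&\le Cq_t(\tau_t^2+\bar\pi_t^2)+C\tau_t^2\eps^2 .
\end{align*}
Apply \eqref{eq:mart} with $s=\xi^2$. If $\xi_0$ is small enough, the terms containing $q_t$ have a nonpositive sum. Also, $\xi^2\tau_t^2\eps^2\le\xi\zeta\tau_t$. So with probability at least $1-e^{-u}$, for all $T$,
\begin{equation}
\label{eq:drift}
(1-C\xi)\,\zeta\sum_{t\le T}\tau_t\le\Phi(X_{T+1})-\Phi(X_1)+\Big(\frac14+\xi\Big)\sum_{n\le N}\pi_n^2+\frac{\Err_T}{4\xi}+\frac u{\xi^2}.
\end{equation}

Here $-\Phi(X_1)=\sigma z^2$. By Ville's inequality, with probability at least $1-e^{-u}$ we have $S_T\le\sigma^2N/2+u$ for all $T$, and then $X_{T+1}\le\eps T+CN+u$. For $\omega\in(0,1]$, the tangent to $\Phi$ at $\kappa/\omega$ gives $\Phi(X)\le\kappa\log(1/\omega)+\omega X$. With $\omega=\xi\rho/N$, this yields
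\[
\Phi(X_{T+1})\le C_\xi\ell_\rho+\rho\zeta T+u .
\]
Insert these bounds, \eqref{eq:sizes} and \eqref{eq:pis} into \eqref{eq:drift}. Take $\xi_0$ small enough that $C\xi\le1/2$, and divide by $(1-C\xi)\zeta$.
\end{proof}

Propositions~\ref{prop:safe}--\ref{prop:pen} and a union bound give our finite-time guarantee.

\begin{theorem}
\label{thm:upper}
Let $\xi\le\xi_0$ and $\gamma\le(1-\xi)\eps$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies \eqref{eq:add} for all $t$. For each $u>0$, with probability at least $1-\delta\rho/2-4e^{-u}$, for all $T$,
\begin{equation}
\label{eq:upper}
R_T\le(1+C\xi)\Big[\gamma T+\frac{\sigma^2d^2\ell_\rho}{4\gamma}+\frac{\sigma^2L_\rho\ell_\rho}{8(\eps-\gamma)}\Big]+C\rho T+C_\xi\Big[\frac{d(d+u)}\gamma+\frac{d\ell_\rho+L_\rho}\eps\Big].
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:sharp}
Under \eqref{eq:regime}, there are $\delta$-safe algorithms with $R_T\le(1+o(1))\Psi$, uniformly over instances, both with probability $1-o(1)$ and in expectation.
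\end{corollary}

\begin{proof}
Fix $\xi\le\xi_0$, and let $\gamma^*$ be the minimizer in \eqref{eq:Psi}. Take $\eps=\alpha r_l$, $\gamma=(1-\xi)\gamma^*$, $\rho=e^{-\ell/2}$ and $u=\sqrt\ell$. Then $\ell_\rho\sim\ell$ and $L_\rho\sim L$, so the first bracket in \eqref{eq:upper} is at most $(1+o(1))\Psi/(1-\xi)$. The remaining terms are $o(\Psi)$ by Lemma~\ref{lem:dual}, because
\[
\rho T=\max\{\sqrt T,1/\eps\},\qquad d(d+u)=o(d^2\ell),\qquad d\ell+L=o\big((d^2+L)\ell\big).
\]
The last estimate uses $d\le(d^2+L)/(2\sqrt L)$. For the expectation, integrate the tail bound in $u$. Since $R_T\le T$, the term $\delta\rho/2$ contributes at most $\rho T$. Finally, let $\xi\to0$ sufficiently slowly.
\end{proof}

This tuning uses $T$ and $r_l$. Restarts remove both inputs at the cost of a constant factor. The proof of the following corollary is in Appendix~\ref{app:any}.

\begin{corollary}
\label{cor:any}
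Let $H(x)=(d^2+\log(x/\delta))x+d\log(1/\delta)$. There is an algorithm, given only $\alpha,\delta,\sigma,B,D$, that with probability at least $1-\delta$ satisfies \eqref{eq:con} at all times and has, for all $T$,
\[
R_T\le C\sqrt{T\,H(\log(eT))}+\frac C{\alpha r_l}\,H\Big(\log\frac{ed\log(1/\delta)}{\alpha r_l}\Big).
\]
\end{corollary}

\paragraph{Remark 1.} As in \eqref{eq:old}, the second term does not depend on $T$. For unrestricted gaps, it replaces $\eps^{-2}$ by $\eps^{-1}$, and it removes the product of $d^2$ with $\log^2(1/\delta)$. Our bounds do not exploit a positive lower bound on the gaps. If $\Delta_l$ is bounded away from zero, the second term of \eqref{eq:old} has no factor $\log(1/\eps)$ and can be the smaller one.

\section{A Matching Lower Bound}
\label{sec:lower}

In this section we assume \eqref{eq:regime} and
\begin{equation}
\label{eq:regime2}
d\ge3,\qquad r_l<\min\{1,BD\},\qquad\sqrt{T\ell}=o(\Psi).
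\end{equation}
The second condition leaves room to improve on the baseline. By Lemma~\ref{lem:dual}, the third holds if $d\to\infty$ or $\eps^2T=o(L^2\ell)$. The notation of Section~\ref{sec:alg} is not used here, and inequalities are asserted sufficiently far along the sequence.

Gaussian priors with spherical action sets were used in \cite{RT}, and action sets at many scales in \cite{Li19}. Converting a required budget into waiting time underlies the lower bound of \cite{Yang}. Our construction adds an unknown shift that is shared by all non-baseline actions. This forces a safety margin at every scale, on top of the budget spent on exploration.

\subsection{Construction of the Instances}

Put $r=r_l$ and $m=d-2$, and rescale so that $D=1$ and $B>r$. Fix $\varsigma\in(r/B,1)$ and $\nu>0$ with $\varsigma^2+2\nu^2<1$. For $\omega=(\mu,\vartheta)\in\R\times\R^m$, let $\theta^*=(r/\varsigma,\mu/\nu,\vartheta/\nu)$. The baseline has feature $(\varsigma,0,0)$ and mean $r$. For an offset $o\in\R$, a flag $j\in\{0,1\}$ and $x\in\R^m$, the feature $(\varsigma(1+o/r),\nu j,\nu x)$ has mean
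\[
r+o+j\mu+\ip\vartheta x .
\]
There is a fixed $c_0>0$ such that Assumption~\ref{as:bound} holds whenever $\|\omega\|\le c_0$, $|o|\le3c_0$ and $\|x\|\le1$. We will describe actions by their means.

With $p$ from Lemma~\ref{lem:dual}, define
\begin{gather*}
K=\lceil(dL\ell)^2\rceil,\qquad N=\lfloor e^\ell/K^2\rfloor,\qquad T_1=\lceil T/\ell\rceil,\qquad s_n=\frac\sigma{\sqrt{K^2+n}},\\
z=\sqrt{2L}-2,\qquad k=m\sqrt p,\qquad G=\frac k2+\frac z4 .
\end{gather*}
Then $\log K=o(\ell)$, $\log N\sim\ell$, $G\to\infty$ and $G=o(\sqrt K)$. Since $\sqrt N\le\min\{\eps T,\sqrt T\}/K$,
\begin{equation}
\label{eq:fit}
2\sigma G\sqrt N\le\min\{\eps T_1,\sqrt T\}.
\end{equation}

Draw $\mu\sim\mathcal N(0,\sigma^2/K^2)$ and $\vartheta\sim\mathcal N(0,\sigma^2I/K)$ independently. A \emph{pull} is a play of a non-baseline action. The $n$th pull has vector $x_n$ and noise $\eta_{(n)}$, where the $\eta_{(n)}$ are independent $\mathcal N(0,\sigma^2)$. The learner's randomness and the noise of the baseline form an independent \emph{seed}. We write $\widehat\omega=(\widehat\mu,\widehat\vartheta)$ for the posterior mean at the start of the current round.

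The environment keeps a number $v$, initially $K$. Each round that offers pulls has a \emph{width} $w$ and a \emph{radius} $\varrho=w\sqrt{v/m}/\sigma$. A pull replaces $v$ by $v+\varrho^2/m=v(1+w^2/(\sigma m)^2)$. The baseline is always offered, and the other actions are as follows.

\paragraph{Phase I ($t\le T_1$).} Let $n$ be the number of earlier pulls. If $n=N$, no other action is offered. Otherwise, put $w=ks_n$, $u_n=(k-G)s_n$ and $\bar x_n=(K^2+n)^{-1}\sum_{i\le n}x_i$. Each $x$ with $\|x-\bar x_n\|=\varrho$ is offered, with mean
\begin{equation}
\label{eq:phase1}
r-u_n+(\mu-\widehat\mu)+\ip{\vartheta-\widehat\vartheta}x .
\end{equation}

\paragraph{Phase II ($t>T_1$).} Put $w=w_*:=\sigma m\sqrt{(1-p)\log(N)/T}$. Each $x$ with $\|x\|=\varrho$ is offered, with mean $r+\ip{\vartheta-\widehat\vartheta}x$.

\medskip
Fix a $\delta$-safe algorithm, and extend it arbitrarily to inputs that violate the assumptions. Let $\SS$ be the event that \eqref{eq:con} holds in the process above. Let $\mathcal I$ be the event that $\|\omega\|>c_0$ or that $\|\widehat\omega\|>c_0$ in some round.

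\begin{lemma}
\label{lem:valid}
Outside $\mathcal I$, the process coincides with a run on an instance, indexed by $\omega$, that satisfies Assumptions~\ref{as:noise}--\ref{as:base}. Moreover, $\P(\mathcal I)\le\delta/\ell$, and hence $\P(\SS^c)\le\delta+\delta/\ell$.
\end{lemma}

\begin{proof}
In Phase I, a pull multiplies $v$ by $1+p/(K^2+n)$. Thus $v\le(K^2+n)/K$ and $v\le KN^p$. The first bound gives $\varrho^2\le m/K$. Since $\bar x_{n+1}-\bar x_n=(x_{n+1}-\bar x_n)/(K^2+n+1)$, every offered vector has $\|x\|\le(1+\ell)\sqrt{m/K}\le1$. Also, $|u_n|\le\sigma G/K\le c_0$. In Phase II, $v$ grows by a factor of at most $N^{1-p}$, so $\varrho^2\le m\ell KN/T\le1$.

For $\|\omega\|\le c_0$, define the instance that follows the construction until $\|\widehat\omega\|>c_0$ and offers only the baseline from then on. It satisfies the assumptions, and it agrees with the process outside $\mathcal I$. The posterior means, followed by $\omega$, form a martingale. Doob's inequality gives
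\[
\P(\mathcal I)\le e^{-Kc_0^2/(4\sigma^2)}\,\E e^{K\|\omega\|^2/(4\sigma^2)}\le2^{d/2}e^{-Kc_0^2/(4\sigma^2)}\le e^{-L}=\delta/\ell .\qedhere
\]
\end{proof}

Let $\Delta_t=\max_ar^t_a-r\ge0$ be the baseline gap. The next lemma shows that it is rarely much below $Gs_n$ in Phase I, and compares it with $w_*$ in Phase II.

\begin{lemma}
\label{lem:gap}
Conditionally on the history before round $t$, we have $\E(Gs_n-\Delta_t)_+\le4\sqrt G\,s_n$ in Phase I when $n<N$, and $\E(w_*-\Delta_t)_+\le2w_*/\sqrt m$ in Phase II.
\end{lemma}

\begin{proof}
The features are functions of the history, so the posterior is that of Gaussian linear regression. Write the posterior covariance of $\vartheta$ as $\sigma^2\Gamma^{-1}$. In Phase I, a Schur complement gives
\[
\Gamma=KI+\sum_{i\le n}x_ix_i^\top-(K^2+n)\bar x_n\bar x_n^\top=KI+\sum_{i\le n}\frac{K^2+i-1}{K^2+i}(x_i-\bar x_{i-1})(x_i-\bar x_{i-1})^\top .
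\]
A pull of $x$ in Phase II adds $xx^\top$ to $\Gamma$. Hence $\operatorname{tr}\Gamma\le mv$ in both phases, and Lemma~\ref{lem:norm} in Appendix~\ref{app:tech} gives
\begin{equation}
\label{eq:width}
\E\big(w-\varrho\|\vartheta-\widehat\vartheta\|\big)_+\le2w/\sqrt m .
\end{equation}
This proves the claim for Phase II.

For Phase I, define
\begin{equation}
\label{eq:mutilde}
\widetilde\mu_n=\frac1{K^2+n}\sum_{i\le n}(\mu+\eta_{(i)}).
\end{equation}
Given the history and $\vartheta$, the law of $\mu$ is $\mathcal N(\widetilde\mu_n,s_n^2)$. The quantity $\widetilde\mu_n+\ip\vartheta{\bar x_n}$ is observable, so it equals its posterior mean $\widehat\mu+\ip{\widehat\vartheta}{\bar x_n}$. Thus \eqref{eq:phase1} equals $r-u_n+(\mu-\widetilde\mu_n)+\ip{\vartheta-\widehat\vartheta}{x-\bar x_n}$, and
\[
\Delta_t\ge-u_n+(\mu-\widetilde\mu_n)+\varrho\|\vartheta-\widehat\vartheta\| .
\]
Now $w-u_n=Gs_n$ and $k/\sqrt m\le\sqrt k\le\sqrt{2G}$. By \eqref{eq:width}, the expected shortfall is at most $(1+2\sqrt{2G})s_n\le4\sqrt G\,s_n$.
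\end{proof}

\subsection{Regret Analysis of a Safe Learner}

Let $\GG_n$ be generated by the seed, $\vartheta$, and $\mu+\eta_{(1)},\dots,\mu+\eta_{(n)}$. It determines Phase I up to and including the $n$th pull, as well as whether that pull occurs in Phase I. Formula \eqref{eq:mutilde} defines $\widetilde\mu_n=\E[\mu\mid\GG_n]$ for every $n$. The variables $Z_n=(\widetilde\mu_n-\mu)/s_n$ are jointly Gaussian. Each is standard and independent of $\GG_n$.

Time-uniform confidence intervals are known to need width of order $\sqrt{\log\log(n)/n}$ infinitely often~\cite{Farrell,DH}. We need a statement that holds at almost every scale, has the exact constant, and allows the margin to depend on the data. In the next lemma, $A_n$ will be the event that the learner's margin at the $n$th pull is at most $z$ standard deviations.

\begin{lemma}
\label{lem:cert}
Let $A_n\in\GG_n$ be events such that $A_n\cap\{Z_n>z\}\subseteq\SS^c$ for $K^4\le n\le N$. Then
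\[
\E\Big[\1_\SS\sum_{n=K^4}^N\frac{\1_{A_n}}n\Big]\le C\ell\,e^{-\sqrt{L/2}}=o(\ell).
\]
\end{lemma}

\begin{proof}
Let $q=\P(Z_n>z)$, $D_n=\1\{Z_n>z\}-q$ and $Y=\sum_{n=K^4}^N\1_{A_n}D_n/n$. Since $\E[D_n\mid\GG_n]=0$, we have $\E Y=0$.

For $K^4\le i\le j$, we have $s_iZ_i=s_jZ_j+(\widetilde\mu_i-\widetilde\mu_j)$, and the last term is $\GG_j$-measurable. This has two consequences. First, the correlation of $Z_i$ and $Z_j$ is $s_j/s_i\le\sqrt{2i/j}$. Second, given $\GG_j$, both $D_i$ and $D_j$ are nondecreasing functions of $Z_j$, so $\E[D_iD_j\mid\GG_j]\ge0$.

Gebelein's inequality~\cite{Geb} states that, for jointly Gaussian $Z$ and $Z'$, the correlation between any square-integrable functions of $Z$ and of $Z'$ is at most $|\operatorname{Corr}(Z,Z')|$. Therefore
\[
\E[\1_{A_i}\1_{A_j}D_iD_j]\le\E[D_iD_j]\le q\sqrt{2i/j}.
\]
Using $\sum_{j\ge i}j^{-3/2}\le3/\sqrt i$, we obtain $\E Y^2\le9q\log N\le9q\ell$.

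On $\SS$, we have $Y=-q\sum_n\1_{A_n}/n$. Hence
\[
q\,\E\Big[\1_\SS\sum_n\frac{\1_{A_n}}n\Big]=-\E[Y\1_\SS]=\E[Y\1_{\SS^c}]\le3\sqrt{q\ell\,\P(\SS^c)} .
\]
Finally, $\P(\SS^c)\le2\delta=2\ell e^{-L}$, and $q\ge(2\pi)^{-1/2}e^{-(z+1)^2/2}=(2\pi e)^{-1/2}e^{-L+\sqrt{2L}}$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Assume \eqref{eq:regime} and \eqref{eq:regime2}. For every $\delta$-safe algorithm, there is an instance with Gaussian noise and constant baseline reward $r_l$ on which
\[
\P\big(R_T\ge(1-o(1))\Psi\big)\ge1-\delta-o(1).
\]
The $o(1)$ terms do not depend on the algorithm.
\end{theorem}

\begin{proof}
Call a random variable \emph{negligible} if its expected absolute value is $o(\Psi)$, uniformly over algorithms. We use the decomposition
\[
R_T=\sum_{t\le T_1}\Delta_t+\sum_{T_1<t\le T}\Delta_t-\sum_{t\le T}(r^t_{a_t}-r).
\]

\emph{Step 1: the gain over the baseline.} Let $M_n$ be the sum of the differences between the true mean and the posterior mean of the pulled action, over the first $n$ pulls (or over all pulls if there are fewer). Each difference is the observed reward minus its posterior mean, less the noise. The first parts are martingale differences for the learner's history, with conditional variance at most $\sigma^2+2\sigma^2/K\le2\sigma^2$. The noises are martingale differences for the history enlarged by $\omega$. Hence
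\begin{equation}
\label{eq:M}
\E|M_n|\le3\sigma\sqrt n .
\end{equation}
Let $U_n=\sum_{i<n}u_i$. Since $|k-G|\le G$, inequality \eqref{eq:fit} gives $|U_n|\le\sqrt T$ for $n\le N$. Thus $|\sum_{t\le T}(r^t_{a_t}-r)|\le|M_T|+\sqrt T$, which is negligible.

\emph{Step 2: pulls must be slow.} Let $t_n$ be the round of the $n$th pull if it occurs in Phase I, and let $t_n=\infty$ otherwise. Put $F_n=\E[M_n\mid\GG_n]$. On the event $\{t_n<\infty\}\in\GG_n$, the variable $M_n-n\mu$ is $\GG_n$-measurable by \eqref{eq:phase1}. So on this event, $M_n=F_n-ns_nZ_n$, and the constraint at round $t_n$ reads
\[
\eps t_n-U_n+F_n-ns_nZ_n\ge0 .
\]
Lemma~\ref{lem:cert} therefore applies to
\[
A_n=\{t_n<\infty,\ \ \eps t_n-U_n+F_n\le zns_n\}.
\]
Uniformly for $K^4\le n\le N$,
\[
ns_n\sim\sigma\sqrt n,\qquad\sum_{i<n}s_i\sim2\sigma\sqrt n,\qquad s_{n-1}-s_n\sim\frac\sigma{2n^{3/2}} .
\]
We have $2(k-G)+z=2G$, $|k-G|\le G$ and $z\le4G$. It follows that $U_n+zns_n\sim2\sigma G\sqrt n$. Using \eqref{eq:fit} when $t_n=\infty$, we conclude that
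\begin{equation}
\label{eq:slow}
\eps\min\{t_n,T_1\}\ge(2-o(1))\,\sigma G\sqrt n\;\1_{A_n^c}-|F_n| .
\end{equation}

\emph{Step 3: the gaps in Phase I.} Put $g_n=Gs_n$ for $n<N$, and $g_N=0$. Assign the \emph{nominal gap} $g_n$ to each round of Phase I that has $n$ earlier pulls, and let $\Sigma$ be the sum of the nominal gaps. Exactly $\min\{t_n,T_1\}$ rounds of Phase I have fewer than $n$ earlier pulls. Summation by parts and \eqref{eq:slow} give
\[
\Sigma=\sum_{n=1}^N(g_{n-1}-g_n)\min\{t_n,T_1\}\ge(1-o(1))\frac{\sigma^2G^2}\eps\sum_{n=K^4}^N\frac{\1_{A_n^c}}n-\frac{\sigma G}\eps\sum_{n=K^4}^N\frac{|F_n|}{n^{3/2}} .
\]
Put $\Psi_1=\sigma^2G^2\ell/\eps$, which is at most $\Psi$ by Lemma~\ref{lem:dual}. By \eqref{eq:M}, the subtracted term has expectation at most $3\Psi_1/G$, so it is negligible. Since $\sum_{n=K^4}^N1/n\sim\ell$, Lemma~\ref{lem:cert} shows that, on $\SS$, we have $\Sigma\ge\Psi_1$ up to a negligible term.

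To pass to the true gaps, keep only those rounds of Phase I before which the nominal gaps sum to less than $\Psi$. Whether a round is kept is determined by its history. The nominal gaps of the kept rounds sum to a value between $\min\{\Sigma,\Psi\}$ and $\Psi+1$. By Lemma~\ref{lem:gap}, the expected total shortfall of the true gaps in these rounds is at most $4(\Psi+1)/\sqrt G=o(\Psi)$. All other gaps are nonnegative. Hence, on $\SS$, we have $\sum_{t\le T_1}\Delta_t\ge\Psi_1$ up to a negligible term.

\emph{Step 4: the gaps in Phase II.} Put $\Psi_2=(T-T_1)w_*$. By Lemma~\ref{lem:gap}, the expected shortfall of $\sum_{T_1<t\le T}\Delta_t$ below $\Psi_2$ is at most
\[
\frac{2Tw_*}{\sqrt m}\le2\sigma\sqrt{mT\ell}\le2\big(\Psi\cdot\sigma\sqrt{T\ell}\big)^{1/2}=o(\Psi).
\]

It remains to add the two phases. The number $2G$ tends to infinity and differs from $d\sqrt p+\sqrt{L/2}$ by at most $3$. By \eqref{eq:regime2}, $\Psi_2=\sigma d\sqrt{(1-p)T\ell}-o(\Psi)$. Lemma~\ref{lem:dual} thus gives $\Psi_1+\Psi_2\sim\Psi$. By Markov's inequality and Lemma~\ref{lem:valid}, the event $\{R_T\ge(1-o(1))\Psi\}\setminus\mathcal I$ has probability at least $1-\delta-o(1)$. Averaging over $\omega$ yields an instance with the stated property.
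\end{proof}

Corollary~\ref{cor:sharp} and Theorem~\ref{thm:lower} together give our main result.

\begin{theorem}
\label{thm:main}
Let $R^*$ be the infimum, over $\delta$-safe algorithms, of the worst-case median of $R_T$. Under \eqref{eq:regime} and \eqref{eq:regime2},
\[
R^*=(1+o(1))\min_{0<\gamma<\eps}\Big\{\gamma T+\frac{\sigma^2d^2\ell}{4\gamma}+\frac{\sigma^2L\ell}{8(\eps-\gamma)}\Big\}.
\]
The same holds for the quantile of any fixed level in $[1/2,1)$. The minimax expected regret lies between $(1-\delta-o(1))\Psi$ and $(1+o(1))\Psi$, so it is asymptotic to $\Psi$ if $\delta\to0$.
\end{theorem}

\paragraph{Remark 2.} If $T=O(\eps^{-2})$, then $d\sqrt{T\ell}=o(\Pi)$, and Lemma~\ref{lem:dual} gives $R^*\sim\Pi$. The cost is then $\sigma^2d^2\ell/(4\eps)$ when $L=o(d^2)$, and $\sigma^2L\ell/(8\eps)$ when $d^2=o(L)$. In between, the square roots of these two costs add. For fixed $d$ and $\delta$, the number $u_n$ in \eqref{eq:phase1} is negative. The learner believes that the offered actions beat the baseline, but it cannot certify this quickly enough to play them often.

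\section{Unknown Baseline Reward}
\label{sec:unknown}

Suppose now that $r^t_{b_t}$ is not revealed, while $r_l$ is known. For this case, \cite{Kaz} obtains an additive term of order $d^2\Delta_h/\eps^2$ times a squared logarithm. We reduce it to the previous case. The analysis in Section~\ref{sec:alg} never uses the baseline's feature or its observed rewards. It only needs the baseline's mean to be a known, $\FF_t$-measurable number in $[0,1]$.

Run ridge regression with regularizer $D^2$ on the rounds in which the baseline is played, and let $\bar V_t$ be its design matrix before round $t$. Let $\bar r_t$ be the upper confidence bound of \cite[Theorem~2]{APS} for $r^t_{b_t}$, at level $\delta\rho/2$, clipped to $[0,1]$. That theorem gives, with probability at least $1-\delta\rho/2$, for all $t$,
\begin{equation}
\label{eq:ucb}
0\le\bar r_t-r^t_{b_t}\le C\sqrt{d\log(1+t)+\log(2/(\delta\rho))}\;\|\phi^t_{b_t}\|_{\bar V_t^{-1}} .
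\end{equation}
We run Algorithm~\ref{alg} with $\bar r_t$ in place of $r^t_{b_t}$, and with $\delta/2$ in place of $\delta$.

\begin{theorem}
\label{thm:unknown}
Let $\eps=\alpha r_l$, $\xi\le\xi_0$ and $\gamma\le(1-\xi)\eps$. The modified algorithm is $\delta$-safe. With probability at least $1-\delta\rho-4e^{-u}$, its regret is at most the bound \eqref{eq:upper} for $\delta/2$, plus
\begin{equation}
\label{eq:extra}
C\sqrt{dT\log(1+T)\big(d\log(1+T)+\log(2/(\delta\rho))\big)} .
\end{equation}
If $T=O(\eps^{-2})$, then Theorem~\ref{thm:main} also holds with an unknown baseline reward.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} applies to the surrogate problem in which the baseline has mean $\bar r_t$ and the other actions are unchanged. Its safety guarantee is $\sum_{i\le t:\,a_i\ne b_i}(r^i_{a_i}-\bar r_i)\ge-\eps t$. Under \eqref{eq:ucb}, this implies \eqref{eq:add}.

Also under \eqref{eq:ucb}, the true regret exceeds the surrogate regret by at most $\sum_{t\le T:\,a_t=b_t}(\bar r_t-r^t_{b_t})$. The determinant argument that led to \eqref{eq:count} gives $\sum_{t\le T:\,a_t=b_t}\|\phi^t_{b_t}\|^2_{\bar V_t^{-1}}\le2d\log(1+T)$. The Cauchy--Schwarz inequality now yields \eqref{eq:extra}.

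For the last claim, tune as in Corollary~\ref{cor:sharp}, and put $y=\eps^2T=O(1)$. Then $\sqrt T=\sqrt y/\eps$ and $\log T=\ell+(\log(1/y))_+$, so $\sqrt T\log(1+T)=O(\ell/\eps)$. Hence \eqref{eq:extra} is $O((d+\sqrt{dL})\ell/\eps)$. This is $o(\Pi)$, because $d+\sqrt{dL}\le2(d^2+L)^{3/4}$. The lower bound continues to hold, since the learner has less information.
\end{proof}

\section{Conclusion}

The minimax regret of conservative contextual linear bandits is obtained by dividing the allowance optimally between exploration and certification. A penalty inversely proportional to the certified reserve attains this value. A prior with a shared unknown shift shows that it cannot be improved, and that time-uniform safety costs an iterated logarithm.

Three limitations remain. We have not determined the constant when $d$ stays bounded and $\eps^2T$ is at least of order $L^2\ell$. There, our upper bound already has the unconstrained order $\sqrt{T\log T}$. The lower bound uses action sets that depend on the past, so the value may be smaller for fixed or independent contexts. Finally, the $o(1)$ terms vanish slowly when $d$ and $\delta$ are fixed, and we make no claim about performance at practical horizons.

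\appendix

\section{Technical Details for Theorems~\ref{thm:upper} and~\ref{thm:lower}}
\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $\mathcal H$ be the span of the differences $x(a)-x(a')$. If $\mathcal H=\{0\}$, put all mass on a maximizer of $f$. Otherwise, let $\Sigma_P$ be the covariance of $x$ under $P$, viewed as an operator on $\mathcal H$. Choose $P$ to maximize
\[
\E_Pf+\frac\gamma d\log\det\Sigma_P .
\]
This function is upper semicontinuous, and it is finite at the uniform distribution. So a maximizer exists, and its covariance is invertible.

Fix $a$ and put $h=x(a)-\E_Px$. Mixing $P$ with weight $s$ of the point mass at $a$ changes the covariance to $(1-s)\Sigma_P+s(1-s)hh^\top$. The derivative of the objective at $s=0$ is nonpositive, so
\[
f(a)-\E_Pf+\frac\gamma d\|h\|^2_{\Sigma_P^{-1}}\le\frac\gamma d\dim\mathcal H\le\gamma .
\]
The result follows by adding the inequality $-\ip vh\le\frac\gamma d\|h\|^2_{\Sigma_P^{-1}}+\frac d{4\gamma}\operatorname{Var}_P\ip vx$.
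\end{proof}

\begin{lemma}
\label{lem:norm}
If $Y\sim\mathcal N(0,\Gamma^{-1})$ in $\R^m$ and $\operatorname{tr}\Gamma\le mv$, then $\E(\sqrt m-\sqrt v\,\|Y\|)_+\le2$.
\end{lemma}

\begin{proof}
Let $\lambda_j$ be the eigenvalues of $\Gamma$, and put $a_j=(2-\lambda_j/v)_+$. Then $a_j\le\min\{2,v/\lambda_j\}$ and $\bar a:=\sum_ja_j\ge m$. In an eigenbasis of $\Gamma$, we have $v\|Y\|^2\ge S:=\sum_ja_j\zeta_j^2$, where the $\zeta_j$ are independent standard Gaussians. The variable $S$ has mean $\bar a$ and variance $2\sum_ja_j^2\le4\bar a$. Hence
\[
\E(\sqrt m-\sqrt S)_+\le\E|\sqrt{\bar a}-\sqrt S|\le\frac{\E|S-\bar a|}{\sqrt{\bar a}}\le2 .\qedhere
\]
\end{proof}

\section{Proof of Corollary~\ref{cor:any}}
\label{app:any}

\begin{proof}
For $j\ge0$, put $x_j=j+\log(ed\log(1/\delta))$ and $\delta_j=\delta/(10(j+1)^2)$. In epoch $j$, run a fresh copy of Algorithm~\ref{alg} with confidence parameter $\delta_j$, allowance $2^{-j}$, $\gamma=\rho=2^{-j-1}$ and $\xi=\xi_0$. End the epoch after $\lceil4^jH(x_j)\rceil$ rounds, or just before a round with $\alpha r^t_{b_t}<2^{-j}$, whichever comes first. Epochs may be empty, and epoch $0$ always is.

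Apply Theorem~\ref{thm:upper} to each epoch, conditionally on its start, with $u=\log(1/\delta_j)$. The total failure probability is at most $\sum_j6\delta_j\le\delta$. The allowance used at round $t$ never exceeds $\alpha r^t_{b_t}$, so summing \eqref{eq:add} over the epochs gives \eqref{eq:con}.

In epoch $j$, we have $\ell_\rho\le Cx_j$, $L_\rho\le C\log(x_j/\delta)$ and $u\le\log(1/\delta)+Cx_j$. Its regret is therefore at most $C2^jH(x_j)$. If round $T$ lies in epoch $j\ge1$, a geometric sum gives $R_T\le C2^jH(x_j)$. Note that $H$ is increasing on $[1,\infty)$ and satisfies $H(2x)\le4H(x)$ there.

If epoch $j-1$ ended because of the baseline reward, then $2^j\le2/(\alpha r_l)$. This gives the second term of the claimed bound. Otherwise, $T\ge4^{j-1}H(x_{j-1})$. In that case $x_j\le C\log(eT)$ and $2^jH(x_j)\le C\sqrt{T\,H(x_j)}$, which gives the first term.
\end{proof}

\end{document}
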